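# Edge effects in a stereological model with oriented cylinders: identifiability and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bands in steel can be represented by oriented circular cylinders, which appear as rectangles on a cut parallel to their axes. We study this model when the rectangles are clipped by the image and some cylinders are wider than the image. The cylinders form a Poisson process, their heights are smaller than the image height, and the clipped rectangles are observed individually in $n$ independent images. If the size density is bounded below by a power of the radius on a range extending from zero to beyond the image size, then the number density, the mean volume and the size distributions are not identifiable, even for small cylinders. Among models whose lower tail decays faster than every power, the whole joint distribution of radius and height is identifiable. For Hölder densities with radii in a known interval bounded away from zero, we determine minimax rates, including their logarithmic factors. Expectations, and distribution functions at sizes that fit strictly inside the image, have polynomial rates slower than $n^{-1/2}$, with exponents given by ratios of elliptic integrals. At larger sizes the rate is logarithmic. Explicit estimators attain these rates.

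## 1. Introduction

The interior of a metal is usually studied through images of a polished cut, and stereology relates what is seen there to the three-dimensional (3D) structure. The basic example is due to Wicksell (1925), who recovered the distribution of sphere radii from the radii of their circular profiles by solving an Abel equation. The statistical theory of this problem is well developed [Groeneboom and Jongbloed (1995), Golubev and Levit (1998), Gili, Jongbloed and van der Vaart (2023)]. Particles of other convex shapes have also been considered [van der Jagt, Jongbloed and Vittorietti (2023)].

McGarrity, Sietsma and Jongbloed (2014) introduced oriented cylinders as a model for banded dual phase steel. From completely observed rectangles they estimated the distributions of radius, height, aspect ratio, surface area and volume, and several expectations, at rate $\sqrt{\ln n/n}$. Bands are long, however, and may run out of the micrograph. Those authors point out that the resulting edge effects cannot be ignored for their material, and leave them untreated.

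Edge effects on their own are a classical subject. Profiles that fit in a window can be reweighted [Miles (1974)], and clipped line segments have been studied by Laslett (1982), Wijers (1995) and van der Laan (1996). These methods recover the distribution of profile widths up to the width of the window. This does not suffice for unfolding, since Abel inversion at any size involves all larger profiles. Moreover, while an arc of a circle reveals its radius, a clipped rectangle does not reveal its width.

In this paper, we determine what can be learned from clipped rectangles, assuming Poisson cylinders that are less tall than the window. In general, the loss of information reaches even the smallest cylinders, and more images do not repair it. If there is a smallest possible radius, however, every narrower rectangle comes from a grazing cut of a larger cylinder. These rectangles determine the distribution of the cylinders that exceed the window.

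Our main result, Theorem 2, gives the exact order of the price of this recovery, for Hölder densities on a known range of radii. For example, suppose that the diameters range from one half to $\sqrt5/2\approx1.12$ times the window width. Then the optimal rate for the mean volume is $n^{-1/4}$, apart from an explicit power of $\ln n$.

The method is analytic continuation. Prior knowledge on a small region is used in a similar way in interior tomography [Kudo et al. (2008)]. Extrapolation by truncated Chebyshev series, and the fractional error exponents that come with it, are known in numerical analysis [Demanet and Townsend (2019), Trefethen (2020)]. We borrow these ideas. The reduction of the clipped stereological problem to such a continuation, and the matching statistical bounds, appear to be new.

Section 2 introduces the model and treats identifiability. The estimators are constructed in Section 3 and their rates are derived in Section 4. Section 5 proves optimality and gives confidence intervals.

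## 2. Cylinder model with edge effects

### 2.1. The observations

The cylinders have vertical axes, squared radius $X$ and height $H$. Their centers, marked by $(X,H)$, form a Poisson process whose intensity is the product of Lebesgue measure and a measure $\mu$. The total mass $N$ of $\mu$ is the number of cylinders per unit volume, and $\mu/N$ is the distribution of $(X,H)$.

The window is the rectangle $[-1,1]\times[0,L]$ in a vertical plane, so a cylinder is wider than the window when $X>1$. In each of $n$ independent windows we observe the intersections of the individual profiles with the window, which we call *pieces*. Together they form a Poisson process with intensity $n\nu_\mu$, where $\nu_\mu$ is linear in $\mu$.

**Assumption 1.** The measure $\mu$ is finite, nonzero and carried by $(0,\infty)\times[h_0,h_1]$, where $0<h_0<h_1<L$. Moreover, $\int x\,d\mu<\infty$.

We write formulas in terms of a density $f(x,h)$ of $\mu$ and often suppress $h$. In this section they also hold without a density, with functions of $h$ read as measures.

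As in McGarrity, Sietsma and Jongbloed (2014), a quantity of interest $T$ satisfies $T\le t$ if and only if $X\le q(H;t)$, where

$$
q(h;t)=\begin{cases}
t, & T=X,\\
(ht)^2, & T=\sqrt X/H\quad\text{(aspect ratio)},\\
\big(\sqrt{h^2/4+t/(2\pi)}-h/2\big)^2, & T=2\pi(X+\sqrt XH)\quad\text{(surface area)},\\
t/(\pi h), & T=\pi XH\quad\text{(volume)}.
\end{cases}
$$

For $t>0$, put $N_T(t)=\mu(T\le t)$ and $F_T(t)=N_T(t)/N$. The *size means* are the expectations of these four quantities and of $\sqrt X$.

Per unit area of the cut, rectangles with squared half-width $z$ and height $h$ have intensity

$$g(z,h)=\int_z^\infty (x-z)^{-1/2}f(x,h)\,dx .$$

Writing $u=\sqrt{x-1}$, define

$$
\begin{aligned}
m&=\frac1{2\pi}\int_1^\infty g\,dz=\frac1\pi\int_1^\infty uf\,dx,\\
Y&=\frac2\pi\int_1^\infty(\sqrt z-1)g\,dz=\frac2\pi\int_1^\infty(x\arctan u-u)f\,dx .
\end{aligned}\tag{1}
$$

Horizontally, a rectangle meeting the window is complete, is clipped on one side with visible width $v\in(0,2)$, or spans the window. Integration over its horizontal position gives the respective intensities, per unit of vertical position, as

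$$
2(1-\sqrt z)\,g(z)\,dz,\qquad 2\Big(2\pi m+\int_{v^2/4}^1g\,dz\Big)dv,\qquad \pi Y. \tag{2}
$$

The vertical positions at which it avoids the top and bottom edges have measure $L-h$.

The wide cylinders enter through the Stieltjes transform

$$S(y)=\frac1\pi\int_1^\infty\frac{\sqrt{x-1}}{x-y}f(x)\,dx .$$

On $(0,1]$, let $\tilde f(y)=f(y)+(1-y)^{-1/2}S(y)$. The kernel in the added term is the classical overshoot density of the stable subordinator of index $1/2$. For $z<1<x$,

$$\int_z^1\frac{dy}{(x-y)\sqrt{(y-z)(1-y)}}=\frac{\pi}{\sqrt{(x-z)(x-1)}} .$$

This identity and Abel inversion give, for $0\le z,t<1$,

$$
g(z)=\int_z^1\frac{\tilde f(y)}{\sqrt{y-z}}\,dy,\qquad
\tilde N(t):=\int_t^1\tilde f\,dy=\frac1\pi\int_t^1\frac{g(z)}{\sqrt{z-t}}\,dz. \tag{3}
$$

Thus wide cylinders produce the same narrow rectangles as a certain population of narrow cylinders.

**Lemma 1.** *Two models satisfying Assumption 1 give the same distribution of the observations if and only if they have the same $\tilde f$, $m$ and $Y$.*

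*Proof.* The intensities (2), indexed by $h$, determine $\nu_\mu$, since the remaining position coordinates are uniform. Conversely, they are determined by the pieces avoiding the top and bottom edges, because $L-h>0$. By (3), knowing (2) is equivalent to knowing $(\tilde f,m,Y)$. ∎

In particular, the following moments are always identifiable:

$$
\int\sqrt x f\,dx=\frac12\int_0^1g\,dz+\pi m,\qquad
\int xf\,dx=\frac2\pi\int_0^1\sqrt z\,g\,dz+4m+Y. \tag{4}
$$

Every size mean is therefore a positive identifiable quantity divided by $N$.

Next, define

$$W(y)=(1-y)^2S(y)-m(1-y),\qquad e(y)=(1-y)^{-5/2}W(y).$$

The substitution $1-y=r^2$ gives

$$
\int_{-\infty}^q\frac{S(y)}{\sqrt{1-y}}\,dy=\frac2\pi\int_1^\infty\arctan\frac{u}{\sqrt{1-q}}\,f\,dx,\qquad q<1, \tag{5}
$$

with limit $\int_1^\infty f\,dx$ at $q=1$. Consequently,

$$
\int_0^qf\,dx=\tilde N(0)-\tilde N(q)-2m\big((1-q)^{-1/2}-1\big)-\int_0^qe\,dy,\qquad q<1, \tag{6}
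$$

$$
\int_0^\infty f\,dx=\tilde N(0)+2m+\int_{-\infty}^0e\,dy,\qquad Y=\int_{-\infty}^0ye(y)\,dy. \tag{7}
$$

For the last identity, a unit mass at $x>1$ contributes

$$\frac{2u^3}{\pi}\int_1^\infty\frac{r^2-1}{r^2(r^2+u^2)}\,dr=\frac2\pi(x\arctan u-u)$$

to the integral, in agreement with (1).

### 2.2. Identifiability

**Theorem 1.** *Consider models satisfying Assumption 1.*

*(i) Suppose that $f(x,h)\ge cx^p$ on $(0,M]\times[h_0,h_1]$ for some $c>0$, $M>1$ and integer $p\ge0$. Let $q(h;t)<M$ for some $h\in[h_0,h_1]$. Then another model gives the same distribution of the observations, but different values of $N$, of $F_T(t)$ and of every size mean. The two densities differ by $O(x^p)$ as $x\downarrow0$.*

*(ii) Among models satisfying $\mu(X\le x)=O(x^p)$ as $x\downarrow0$ for every $p$, the distribution of the observations determines $\mu$.*

*Proof.* (i) Choose $h'\in(h_0,h_1)$ with $q'=q(h';t)<M$. Let $\varphi\in C_c^\infty(1,M)$ be orthogonal to the functions

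$$ux^{-i}\quad(0\le i\le p),\qquad 1/u,\qquad x\arctan u .$$

Let $S_\varphi$ be its transform, and extend $\varphi$ to $(0,1)$ by $-(1-y)^{-1/2}S_\varphi(y)$. The signed density $\varphi$ then has $\tilde f=0$ and $m=Y=0$. Its transform is analytic near $[0,1]$, vanishes at $1$, and is $O(y^p)$ at $0$. Hence $|\varphi(x)|\le Cx^p$. By (5),

$$\int_0^M\varphi\,dx=\frac2\pi\int_1^M\varphi\arctan u\,dx,\qquad \int_{q'}^M\varphi\,dx=\int_1^M\varphi\kappa\,dx,$$

where $\kappa=(2/\pi)\arctan(u/\sqrt{1-q'})$ if $q'<1$, and $\kappa=1_{[x>q']}$ otherwise.

The constraint functions, together with $\arctan u$ and $\kappa$, are linearly independent on $(1,M)$. Indeed, regard them as functions of $u$. If $q'<1$, only $\kappa$ has a branch point at $i\sqrt{1-q'}$. If $q'=1$, only $\kappa$ is not odd. If $q'>1$, only $\kappa$ has a jump. Furthermore, $(c_1+c_2x)\arctan u$ is rational only if $c_1=c_2=0$, and the remaining rational functions are independent.

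We can therefore also require $\int_0^M\varphi=1$ and $\int_0^{q'}\varphi=2$. Take a short interval $I$ around $h'$ and a small $\varepsilon>0$. The density $f+\varepsilon\varphi(x)1_I(h)$ is nonnegative and, by Lemma 1, gives the same observations as $f$. It increases $N$ by $\varepsilon|I|$ and $N_T(t)$ by more than $\varepsilon|I|$. So $F_T(t)$ changes, and by (4) so does every size mean.

(ii) Take two such models with the same observations. Let $\delta$ be their difference, integrated over a Borel set of heights. Lemma 1 gives

$$\delta((0,x])=-\int_0^x(1-y)^{-1/2}S_\delta(y)\,dy,\qquad x\le1 .$$

The right side is analytic at $0$ and the left side vanishes there to every order. Thus $S_\delta\equiv0$. Stieltjes inversion gives $\delta=0$ on $(1,\infty)$, and the display gives $\delta=0$ on $(0,1]$. ∎

## 3. Nonparametric estimation

To obtain rates, we assume that the radii lie in a known interval. Let $\|\cdot\|_{C^s}$ be the Hölder norm on $\mathbb R$. For $s=0$ it is the supremum norm, and for integer $s\ge1$ the derivative of order $s-1$ is required to be Lipschitz.

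**Assumption 2.** Constants $0<a<1<M$, $s\ge0$, $B>0$ and $N_0>0$ are given. The density $f$ belongs to the class $\mathcal F$ of nonnegative functions vanishing outside $[a,M]\times[h_0,h_1]$ for which $\sup_h\|f(\cdot,h)\|_{C^s}\le B$ and $N\ge N_0$.

Let $f_0$ be the multiple of $((x-a)(M-x))_+^{s+1}1_{[h_0,h_1]}(h)$ with norm $B/2$. To avoid a degenerate class, we take $N_0\le\frac12\iint f_0$. Below, $c$ and $C$ are positive constants that do not depend on $n$, on the indices $j,k$, or on $f\in\mathcal F$.

### 3.1. The directly estimable terms

We use only pieces that avoid the top and bottom edges. Each estimator is $n^{-1}$ times a sum of scores over these pieces. For a bounded function $\eta$ of the height, the scores are as follows.

- For $\iint_{z<1}\chi(z,h)g\,dz\,dh$, a complete rectangle with $Z\le1-n^{-1/2}$ has score $\chi(Z,H)/\{2(1-\sqrt Z)(L-H)\}$.
- For $\iint\eta g\,dz\,dh$, a piece whose left side is visible has score $\eta(H)/\{2(L-H)\}$.
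- For $\int\eta Y\,dh$, a spanning piece has score $\eta(H)/\{\pi(L-H)\}$.

By (1), the first two estimators give one for $\int\eta m\,dh$. To estimate $\int\eta(h)\tilde N(q(h),h)\,dh$ when $\sup q<1$, use the kernel in (3), set to zero for $z-q(h)<1/n$.

We call these functionals, with bounded $\chi$, and their linear combinations *direct*. Recall that $n^{-1}$ times the sum of a score $\psi$ has mean $\int\psi\,d\nu_f$ and variance $n^{-1}\int\psi^2d\nu_f$. Since $g\le2B\sqrt M$, the estimator of a direct functional satisfies

$$
|\text{bias}|\le Cn^{-1/2},\qquad\int\psi^2d\nu_f\le C\ln n,\qquad\int\psi^4d\nu_f\le Cn. \tag{8}
$$

In (6) and (7), only the integrals of $e$ remain to be estimated.

### 3.2. Continuation from the narrow rectangles

Let $P(y)=y(y-a)(y-1)(y-M)$, and put

$$A_0=\int_0^a|P|^{-1/2}dy,\qquad A_1=\int_a^1P^{-1/2}dy,\qquad R=e^{\pi A_1/A_0}.$$

The exponents in our rates are

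$$
\omega(q)=\frac1{A_1}\int_q^1\frac{dy}{\sqrt{P(y)}}\quad(a<q<1),\qquad
\omega_\infty=\frac1{A_1}\int_M^\infty\frac{dy}{\sqrt{P(y)}}. \tag{9}
$$

The Schwarz–Christoffel integral $\int_a^yP^{-1/2}$ maps the upper half-plane onto the rectangle $(0,A_1)\times(0,A_0)$. By reflection,

$$J(y)=\cosh\Big(\frac\pi{A_0}\int_a^yP^{-1/2}\Big)$$

maps the complement of $[1,M]$ in the Riemann sphere conformally onto the interior of the ellipse $\{\cosh(\ln R+i\vartheta)\}$. It maps $[0,a]$ increasingly onto $[-1,1]$.

Both numbers in (9) lie in $(0,1)$. They are the harmonic measure of $[0,a]$ in the complement of $[0,a]\cup[1,M]$, seen from $q$ and from $\infty$. With $\rho(q)=R^{1-\omega(q)}$ and $\rho_\infty=R^{1-\omega_\infty}$, we have

$$J(q)=\cosh\ln\rho(q),\qquad J(\infty)=-\cosh\ln\rho_\infty .$$

Set $\rho(q)=1$ for $q\le a$.

The function $W$ is analytic off $[1,M]$, including at infinity, because

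$$
W(y)=\frac1\pi\int_1^M\frac{(x-1)^{5/2}}{x-y}f\,dx-\frac1\pi\int_1^M(x-1)^{3/2}f\,dx. \tag{10}
$$

Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Uniformly on compact subsets of this domain,

$$W(y)=\sum_{k\ge0}c_k\mathsf U_k(J(y)).$$

Orthogonality gives $c_k=\int_0^ae\,w_k\,dy$, where

$$w_k(y)=\frac2\pi(1-y)^{5/2}\sqrt{1-J(y)^2}\;\mathsf U_k(J(y))\,J'(y)\,1_{[0,a]}(y).$$

On $(0,a)$ we have $f=0$, and hence $e=\tilde f-m(1-y)^{-3/2}$. Integration by parts and (3) now express $c_k$ through observable quantities:

$$
c_k=\int_0^1\chi_kg\,dz-d_km, \tag{11}
$$

where

$$\chi_k(z)=\frac1\pi\int_0^z\frac{w_k'(y)}{\sqrt{z-y}}\,dy,\qquad d_k=\int_0^a\frac{w_k(y)}{(1-y)^{3/2}}\,dy .$$

Let $\hat c_k[\eta]$ be the estimator of $\int\eta(h)c_k(h)\,dh$ obtained from (11) and the scores of Section 3.1.

### 3.3. The estimators

For a functional of the form

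$$\theta=\theta_0+\sum_{k\ge0}\int\beta_k(h)c_k(h)\,dh \tag{12}$$

with $\theta_0$ direct, we use

$$\hat\theta_K=\hat\theta_0+\sum_{k=0}^K\hat c_k[\beta_k]. \tag{13}$$

Let $q^*$ and $q_*$ be the maximum and minimum of $q(h;t)$ over $[h_0,h_1]$. If $q^*<1$, then (6) puts $N_T(t)$ in the form (12), with

$$\beta_k(h)=-\int_0^{q(h;t)}(1-y)^{-5/2}\mathsf U_k(J(y))\,dy. \tag{14}$$

For $N$, we use the spanning pieces as a control variate. Define

$$\alpha_k=\int_{-\infty}^0\frac{\mathsf U_k(J(y))}{(1-y)^{5/2}}\,dy,\qquad
\alpha_k'=\int_{-\infty}^0\frac{|y|\,\mathsf U_k(J(y))}{(1-y)^{5/2}}\,dy,\qquad\lambda=\frac{\alpha_K}{\alpha_K'} .$$

By (7), $N$ has the form (12) with

$$\theta_0=\int\big(\tilde N(0)+2m-\lambda Y\big)\,dh,\qquad\beta_k=\alpha_k-\lambda\alpha_k'. \tag{15}$$

Inserting a bounded factor $\eta(h)$ gives an estimator of $\int\eta(h)\,d\mu$. Expectations and distribution functions are estimated by dividing by $\max(\hat N,N_0)$ and projecting onto their known ranges.

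## 4. Rates of convergence of the estimators

Write

$$\mathcal R_n(\theta)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\big\{E_f(\hat\theta-\theta(f))^2\big\}^{1/2},$$

where the infimum is over all estimators based on all pieces. Let $d=0$ for $T=X$, and $d=1$ for the other three choices of $T$. Define

$$
\begin{aligned}
r_n&=n^{-\omega_\infty/2}(\ln n)^{\omega_\infty(s+1/2)-s-5/2},\\
r_n(T,t)&=n^{-\omega(q^*)/2}(\ln n)^{\omega(q^*)(s+(1+d)/2)-s-1-d}.
\end{aligned}
$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold as $n\to\infty$, with $t$ fixed.*

*(i) We have $\mathcal R_n(\theta)\asymp r_n$ when $\theta$ is $N$, a size mean, the mean height, $\operatorname{Cov}(\sqrt X,H)$, or the distribution function of $H$ at a point of $(h_0,h_1)$.*

*(ii) If $a<q^*<1$, then*
$$\mathcal R_n(N_T(t))\asymp r_n(T,t),\qquad\mathcal R_n(F_T(t))\asymp\max\{r_n(T,t),r_n\}.$$

*(iii) If $q^*>1$ and $q_*<M$, then*
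$$\mathcal R_n(N_T(t))\asymp\mathcal R_n(F_T(t))\asymp(\ln n)^{-s-1}.$$

If $q^*\le a$ or $q_*\ge M$, then $F_T(t)$ equals $0$ or $1$. The borderline case $q^*=1$ is not covered. When $M=1+a$, the reflection $y\mapsto M-y$ interchanges $[0,a]$ and $[1,M]$, so $\omega_\infty=1/2$. Taking $a=1/4$ gives the example in the Introduction.

This section proves the upper bounds.

### 4.1. The coefficients

**Lemma 2.** *Uniformly in $h$, we have $|c_k|\le C(k+1)^{-s}R^{-k}$. Furthermore,*

$$\|\chi_k\|_{L^2(0,1)}^2\le C(k+1),\qquad\|\chi_k\|_{L^4(0,1)}\le C(k+1),$$

*and $|d_k|+|\chi_k(z)|\le Ce^{-ck}$ for $(1+a)/2\le z\le1$. Consequently,*

$$E\Big(\hat c_k[\eta]-\int\eta c_k\,dh\Big)^2\le C\|\eta\|_2^2\,\frac{k+\ln n}{n}. \tag{16}$$

*Proof.* Parametrize the two sides of $[1,M]$ by $J=\cosh(\ln R+i\vartheta)$, $|\vartheta|\le\pi$. The corresponding point $x(\vartheta)$ is an even, periodic, real analytic function, with nondegenerate extrema $x(0)=1$ and $x(\pi)=M$.

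Write $W=\sum a_k\mathsf T_k(J)$, with real $a_k$. By (10), $\operatorname{Im}W$ is the Poisson integral of a bounded function in the upper half-plane. We may thus pass to the boundary along confocal ellipses. It follows that the numbers $a_k\sinh(k\ln R)$ are the sine coefficients of

$$\operatorname{sgn}(\vartheta)\,(x(\vartheta)-1)^{5/2}f(x(\vartheta)).$$

This periodic function has bounded $C^s$ norm. Near $0$, the factor multiplying $f$ is analytic. At $\pi$, all derivatives of order less than $s$ vanish, because $f$ vanishes to the right of $M$, so the change of sign does no harm. Hence $|a_k|\le Ck^{-s}R^{-k}$. The bound on $c_k$ follows from $2\mathsf T_k=\mathsf U_k-\mathsf U_{k-2}$.

By Plancherel's theorem,

$$\|\chi_k\|_2^2\le C\int|\xi|\,|\hat w_k(\xi)|^2d\xi\le C\|w_k\|_{H^{1/2}}^2 .$$

The harmonic extension of $\sqrt{1-\xi^2}\,\mathsf U_k(\xi)1_{[-1,1]}(\xi)$ to the upper half-plane is $-\operatorname{Im}(\xi-\sqrt{\xi^2-1})^{k+1}$. By conformal invariance its Dirichlet integral is $\pi(k+1)/2$. So this function has squared $H^{1/2}$ norm $O(k+1)$. We obtain $w_k$ from it by a fixed bi-Lipschitz substitution and multiplication by a fixed bounded Lipschitz function. Both operations are bounded on $H^{1/2}$.

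The estimate $|w_k'(y)|\le C(k+1)\{y(a-y)\}^{-1/2}$ gives

$$|\chi_k(z)|\le C(k+1)\big(1+\big|\ln|z-a|\big|\big),$$

and hence the $L^4$ bound.

For $z\ge(1+a)/2$ we have $\chi_k(z)=-(2\pi)^{-1}\int w_k(y)(z-y)^{-3/2}dy$. Both this and $d_k$ are Chebyshev coefficients of functions that are analytic and uniformly bounded in a fixed neighborhood of $[-1,1]$. They therefore decay exponentially. The variance formula now gives (16). The cutoff at $1-n^{-1/2}$ adds a bias of at most $Ce^{-ck}n^{-1/2}\|\eta\|_1$. ∎

### 4.2. Expectations and sizes inside the window

For $y\le0$, write $J(y)=-\cosh\tau$ and $v=\ln\rho_\infty-\tau$. Then

$$\mathsf U_k(J)=(-1)^k\frac{\sinh((k+1)\tau)}{\sinh\tau},$$

and $v$ is an analytic function of $1/y$ with a simple zero at infinity. Let $G$ be continuous on $(-\infty,0]$, with $G(y)|dy|=G_0v^{b-1}(1+O(v))\,dv$ as $v\downarrow0$, where $b,G_0>0$. Watson's lemma gives

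$$
\int_{-\infty}^0G\,\mathsf U_k(J)\,dy=(-1)^kc_\infty G_0\Gamma(b)\,\rho_\infty^k\,k^{-b}\big(1+O(1/k)\big), \tag{17}
$$

where $c_\infty=\rho_\infty/(2\sinh\ln\rho_\infty)$.

This applies to $\alpha_k$ with $b=3/2$ and to $\alpha_k'$ with $b=1/2$. Thus $\alpha_k/\alpha_k'=c/k+O(k^{-2})$. For $k\ge1$ the weights in (15) therefore satisfy

$$|\beta_k|\le C\rho_\infty^k\,k^{-1/2}\Big(\frac{|k-K|}{kK}+\frac1{k^2}+\frac1{K^2}\Big).$$

For the weights in (14), integration by parts using $\mathsf U_k=\mathsf T_{k+1}'/(k+1)$ gives

$$|\beta_k(h)|\le C\rho(q(h;t))^k/(k+1).$$

If $d=1$, then $q(\cdot;t)$ has a nonvanishing derivative and attains its maximum at an endpoint $h^*$. In that case $\rho(q(h;t))\le\rho(q^*)e^{-c|h-h^*|}$.

To treat both functionals together, set

$$(\rho,d,\gamma)=(\rho_\infty,0,5/2)\ \text{ for }N,\qquad(\rho,d,\gamma)=(\rho(q^*),d,1+d)\ \text{ for }N_T(t).$$

Since $K/(k+1)\le1+|k-K|$, in both cases

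$$\|\beta_k\|_1+K^{-d/2}\|\beta_k\|_2\le C\rho^kK^{-\gamma}(1+|k-K|)^3 .$$

As $1<\rho<R$, Lemma 2 and Minkowski's inequality yield, for $K\asymp\ln n$,

$$
\{E(\hat\theta_K-\theta)^2\}^{1/2}\le C\Big\{K^{-s-\gamma}\Big(\frac\rho R\Big)^K+\frac{K^{(1+d)/2-\gamma}\rho^K}{\sqrt n}+\sqrt{\frac{\ln n}n}\Big\}. \tag{18}
$$

The first term bounds the omitted part of the series, and the second bounds the error in the retained part.

Let $K_n$ be the smallest positive integer with $R^KK^{s+(1+d)/2}\ge\sqrt n$. At $K=K_n$, the first two terms both have order $r_n$ for $N$, and order $r_n(T,t)$ for $N_T(t)$. The third is negligible. The same bound as for $N$ holds for $\int\eta(h)\,d\mu$. Together with (4), (8) and $N\ge N_0$, this proves the upper bounds in (i) and (ii).

### 4.3. Sizes beyond the window

We first estimate moments. For integers $j\ge0$,

$$\int x^jf\,dx=\frac{\Gamma(j+1)}{\sqrt\pi\,\Gamma(j+1/2)}\int_0^\infty z^{j-1/2}g\,dz .$$

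The part over $z<1$ is direct. For the rest, put

$$D_j(y)=\int_0^1(1+(y-1)v)^{j-1/2}(1-v)^{-1/2}dv,$$

which is analytic for $\operatorname{Re}y>0$. Fix a positively oriented contour around $[1,M]$ in this half-plane. Then

$$\int_1^\infty z^{j-1/2}g\,dz=\int_1^M\sqrt{x-1}\,D_j(x)f\,dx=\frac i2\oint D_j(y)S(y)\,dy .$$

On the contour, $|D_j|\le C^{j+1}$ and $|\mathsf U_k(J)|\le C\rho_1^k$ for some $\rho_1\in(1,R)$. Substitute $S=W/(1-y)^2+m/(1-y)$. For $|\eta|\le1$, this puts $\int\eta(h)x^j\,d\mu$ in the form (12) with $|\beta_k|\le C^{j+1}\rho_1^k$. By Lemma 2, the estimator (13) with $R^K\asymp\sqrt n$ has root mean squared error at most $C^{j+1}n^{-c}$.

Now put $\xi(\vartheta)=(M+1)(1-\cos\vartheta)/2$. The even periodic function $f(\xi(\vartheta))|\xi'(\vartheta)|$ has bounded $C^s$ norm. Its cosine coefficients are multiples of the polynomial moments

$$\int\mathsf T_j\Big(1-\frac{2x}{M+1}\Big)f(x)\,dx .$$

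Its primitive is a linear function plus a periodic $C^{s+1}$ function. By Jackson's theorem, the de la Vallée Poussin mean of degree at most $2D$ approximates the periodic part within $CD^{-s-1}$. We thus obtain polynomials $p_q$, not depending on $f$, of degree at most $2D$ and with coefficients bounded by $C^D$, such that

$$\sup_{q\ge0}\Big|\int_0^qf\,dx-\int p_qf\,dx\Big|\le CD^{-s-1}.$$

Estimate $\int p_{q(h;t)}(x)\,d\mu$ term by term. As an estimator of $N_T(t)$, the result has error at most $CD^{-s-1}+C^Dn^{-c}$. Choosing $D$ to be a sufficiently small multiple of $\ln n$ proves the upper bounds in (iii).

## 5. Optimality and asymptotic distributions

### 5.1. Lower bounds

One family of nearly invisible perturbations gives all the lower bounds. It is constructed in the Appendix.

**Lemma 3.** *For all large $k$ there is a function $\varphi_k$, vanishing outside $[a,M]$, with the following properties.*

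*(a) We have $\|\varphi_k\|_{C^s}\le C$ and $|\varphi_k|\le Cf_0(\cdot,h_0)$.*

*(b) The signed density $\varphi_k$ has $m=Y=0$. Its function $W$ is a polynomial in $J$ of degree $k+k_0$, with $k_0$ fixed. Its function $g$ vanishes on $(a,1)$ and is bounded in absolute value by $Ck^{-s-1/2}R^{-k}$ on $(0,a]$.*

*(c) We have $|\int\varphi_k|\asymp k^{-s-5/2}(\rho_\infty/R)^k$.*

*(d) Uniformly for $q$ in compact subsets of $(a,1)$, we have $-\int_a^q\varphi_k\ge ck^{-s-1}(\rho(q)/R)^k$.*

*(e) Uniformly for $q$ in compact subsets of $(1,M)$, we have $\max_{j\in\{k,k+1\}}|\int_a^q\varphi_j|\ge ck^{-s-1}$.*

Suppose that $f\in\mathcal F$ satisfies

$$\inf_{h\in[h_0,h_1]}\int_1^Mf(x,h)\,dx>0, \tag{19}$$

as $f_0$ does. Then $m$, and $g$ on $(0,1)$, are bounded away from zero. For $\delta(x,h)=\varphi_k(x)1_I(h)$ with $I\subset[h_0,h_1]$, formula (2) and property (b) give

$$
\int\Big(\frac{d\nu_\delta}{d\nu_f}\Big)^2d\nu_f\le C_f\,|I|\,k^{-2s-1}R^{-2k}. \tag{20}
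$$

To include the pieces touching the top or bottom edge, label every piece with its true height and vertical position. This can only increase the left side. For labeled pieces, it is the integral over $h\in I$ of $L+h$ times the corresponding expression for (2). The same argument allows the sign of the perturbation, and the choice between $k$ and $k+1$, to depend on $h$.

*Proof of the lower bounds in Theorem 2.* By (a), $f_1=f_0+\varepsilon\delta$ lies in $\mathcal F$ for a small fixed $\varepsilon>0$. The Kullback–Leibler divergence between the two Poisson experiments is at most $n\varepsilon^2$ times the left side of (20). Whenever this is bounded, Le Cam's two-point inequality [Tsybakov (2009), Theorem 2.2] gives, for every functional $\theta$,

$$\mathcal R_n(\theta)\ge c\,|\theta(f_1)-\theta(f_0)|. \tag{21}$$

For (i), take $k=K_n$ with $d=0$, and $I=[h_0,h']$ with $h_0<h'<h_1$. The divergence is bounded. By (c), $N$ changes by an amount $\Delta$ with $|\Delta|\asymp r_n$. By (b), the moments (4) change by $O(n^{-1/2})$. Hence every size mean changes by an amount of order $r_n$.

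Let $\bar h$ and $\bar h_I$ be the midpoints of $[h_0,h_1]$ and $I$. Under $f_0$, the radius and height are independent. The changes in the mean height, the covariance and the height distribution function $F_H(h')$ are therefore asymptotic to $\Delta/N$ times

$$\bar h_I-\bar h,\qquad(\bar h-\bar h_I)E\sqrt X,\qquad1-F_H(h'),$$

respectively. All three factors are nonzero, so (21) proves (i).

For (ii), take $k=K_n$ with the relevant $d$. If $d=0$, let $I=[h_0,h_1]$. If $d=1$, let $I$ be the interval of length $1/k$ adjacent to $h^*$. The divergence is bounded, and $\rho(q(h;t))^k\asymp\rho(q^*)^k$ on $I$. By (d), $N_T(t)$ changes by at least $c\,r_n(T,t)$.

For $F_T(t)$, note that one of $r_n$ and $r_n(T,t)$ is always of strictly smaller order than the other. Indeed, when the powers of $n$ agree, the powers of $\ln n$ do not. Use the pair $f_0,f_1$ belonging to the larger rate. By (21) and the upper bound already proved, the other functional changes by a negligible amount. Since $N$ and $N_T(t)$ are positive under $f_0$, their ratio changes by at least a multiple of the larger rate.

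For (iii), choose an interval $I$ on which $q(h;t)$ stays in a compact subset of $(1,M)$, and take $k=\lceil\ln n/\ln R\rceil$. For each $h\in I$, use (e) to choose $\delta(\cdot,h)$ measurably among $\pm\varphi_k$ and $\pm\varphi_{k+1}$ so that

$$\int_a^{q(h;t)}\delta(x,h)\,dx\ge ck^{-s-1}.$$

The divergence is bounded, $N_T(t)$ changes by at least $c(\ln n)^{-s-1}$, and by (c) the change in $N$ is polynomially small. This completes the proof. ∎

### 5.2. Confidence intervals

Retaining slightly more terms makes the bias negligible. Write (13) as $\hat\theta_K=n^{-1}\sum_i\psi_i$, where $\psi_i$ is the total score of piece $i$, and put $\hat\sigma_n^2=n^{-2}\sum_i\psi_i^2$.

**Theorem 3.** *Let Assumptions 1 and 2 and condition (19) hold. Let $\theta$ be $N$, or $N_T(t)$ with $a<q^*<1$. Take $K=K_n+\ell_n$, where $\ell_n\to\infty$ and $\ell_n=o(\ln n)$. Then*

$$\frac{\hat\theta_K-\theta}{\hat\sigma_n}\leadsto\mathcal N(0,1),\qquad\hat\sigma_n=O_P\big(\rho^{\ell_n}\mathcal R_n(\theta)\big).$$

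*Proof.* Here constants may depend on $f$. Let $\sigma_n^2=n^{-1}\int\psi^2d\nu_f$. Take $\delta=\varphi_{K-k_0}1_I$, with $I$ as in the corresponding lower bound. By (b), its series has no terms beyond $K$, and the cutoffs of Section 3.1 contribute $O(n^{-1/2}R^{-K})$. Thus (c) and (d) give

$$\Big|\int\psi\,d\nu_\delta\Big|\ge cK^{-s-\gamma}(\rho/R)^K .$$

The Cauchy–Schwarz inequality and (20) give a lower bound for $\sigma_n$ that matches the second term of (18). Hence

$$\sigma_n\asymp n^{-1/2}K^{(1+d)/2-\gamma}\rho^K\asymp\rho^{\ell_n}\mathcal R_n(\theta).$$

The omitted part of the series is $O(R^{-\ell_n}\sigma_n)$. By Lemma 2 and (8), the cutoffs add a bias of $O(n^{-1/2}\rho^Ke^{-cK})=o(\sigma_n)$.

Separate the scores involving $\chi_k$ on $z<(1+a)/2$ from all the others. The same two results give

$$\|\psi\|_{L^4(\nu_f)}\le C\rho^K\big(K+n^{1/4}e^{-cK}\big).$$

Since $K\asymp\ln n$, it follows that

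$$\frac{\int\psi^4d\nu_f}{n\big(\int\psi^2d\nu_f\big)^2}\longrightarrow0 .$$

This is Lyapunov's condition for the Poisson sum. The ratio is also the variance of $\hat\sigma_n^2/\sigma_n^2$, whose mean is one. Slutsky's lemma finishes the proof. ∎

Thus $\hat\theta_K\pm1.96\,\hat\sigma_n$ is an asymptotic 95% confidence interval. Its length exceeds the minimax rate by a factor that may grow arbitrarily slowly. For a size mean the error in the numerator is negligible, and the delta method gives the relative standard error $\hat\sigma_n/\hat N$.

## 6. Discussion

If all cylinders are narrower than the window, then $W=0$. The direct terms in (6) and (7) then retain the rate $\sqrt{\ln n/n}$. Once wider cylinders are allowed, no correction for edge effects achieves this rate uniformly over $\mathcal F$. The exponent $\omega_\infty$ tends to one as $M\downarrow1$, and to zero as $M\to\infty$ or $a\downarrow0$. Asymptotically, joining micrographs into an image wider than the widest band is therefore worth more than any fixed multiple of the number of separate images.

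The continuation relies on rectangles narrower than the smallest cylinder. Image processing that removes small features destroys this information, and the estimators should not be used after such filtering.

We have taken $a$, $M$ and $s$ as known. Conservative values keep the estimators valid at a slower rate, but adaptation has not been studied. Nor have we treated merged profiles, measurement error or finite-sample performance.

## Appendix: Proof of Lemma 3

Let $p=\lceil s\rceil+5$, $J_1=\cosh\ln R$ and

$$Q(\xi)=\{(\xi^2-1)(J_1^2-\xi^2)\}^{2p}.$$

On $(-\infty,0)$, consider the positive measure

$$d\Pi_k=(1-y)^{-5/2}Q(J)\,|\mathsf U_k(J)|\,dy .$$

Put $j_k=\int J|y|\,d\Pi_k\big/\int|y|\,d\Pi_k$, which lies in $(J(\infty),-1)$. With $\epsilon_k=k^{-s}R^{-k}$, define

$$W_k=\epsilon_kQ(J)(J-j_k)\mathsf U_k(J),\qquad e_k=(1-y)^{-5/2}W_k,$$

and

$$\varphi_k(x)=\begin{cases}-e_k(x),&a<x<1,\\(x-1)^{-5/2}\operatorname{Im}W_k(x+i0),&1<x<M,\\0,&\text{otherwise.}\end{cases}$$

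**(a)** Near $1$ and $M$, the map $J$ is an analytic function of $\sqrt{1-y}$ and $\sqrt{y-M}$, respectively, with values $J_1$ and $-J_1$. Thus $Q(J)$ vanishes to order at least $p$ at $a$, $1$ and $M$. On the closed ellipse, $|\mathsf U_k^{(i)}|\le C_ik^iR^k$, by the explicit formula on its boundary and the maximum principle. The product and chain rules give

$$|\varphi_k^{(i)}(x)|\le Ck^{i-s}\operatorname{dist}(x,\{a,1,M\})^{p-3-i},\qquad0\le i\le\lfloor s\rfloor+1 .$$

The case $i=0$ gives domination by $f_0$. Interpolation between consecutive derivatives gives the Hölder bound.

**(b)** The function $S_k=W_k/(1-y)^2$ is bounded and analytic off $[1,M]$. It has continuous, conjugate boundary values on the two sides of this interval, and it is $O(y^{-2})$ at infinity. Cauchy's formula gives

$$S_k(y)=\frac1\pi\int_1^M\frac{\sqrt{x-1}}{x-y}\varphi_k(x)\,dx .$$

The decay at infinity forces $m=0$. So $W_k$ is the function $W$ belonging to $\varphi_k$, and its degree in $J$ is $k+8p+1$. Since $\mathsf U_k(J)$ has constant sign on $(-\infty,0)$, the choice of $j_k$ and (7) give $Y=0$.

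Moreover, $\tilde f=e_k1_{(0,a)}$. By (3), $g=0$ on $(a,1)$, and for $z\le a$,

$$g(z)=\int_z^a(y-z)^{-1/2}e_k(y)\,dy .$$

On $[0,a]$ we have $|e_k|\le C\epsilon_k$. Integration by parts using $\mathsf U_k=\mathsf T_{k+1}'/(k+1)$ shows that the integral of $e_k$ over any subinterval of $[0,a]$ is $O(\epsilon_k/k)$. Split the integral for $g(z)$ at $y-z=1/k$. Use the first bound on the near part, and the second mean value theorem on the far part. Both parts are $O(\epsilon_kk^{-1/2})$.

**(c)** By (7),

$$\int\varphi_k\,dx=O(\epsilon_k/k)+(-1)^k\epsilon_k\int(J-j_k)\,d\Pi_k .$$

Since $Q(J(\infty))>0$, formula (17) shows that $\Pi_k$ has mass of order $\rho_\infty^kk^{-3/2}$. Also, $J-J(\infty)=c_1v(1+O(v))$ with $c_1=\sinh\ln\rho_\infty$.

Apply (17) with $b=3/2$ and $b=5/2$. The mean of $J-J(\infty)$ under the normalized measure $\Pi_k$ is then asymptotic to $3c_1/(2k)$. With $b=1/2$ and $b=3/2$ we obtain $j_k-J(\infty)\sim c_1/(2k)$. The difference is asymptotic to $c_1/k$, which proves (c).

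**(d)** On $(a,1)$ we have $e_k>0$. On $[q-1/k,q]$ we have $e_k\ge c\,\epsilon_k\rho(q)^k$. Integrating over this interval proves (d).

**(e)** Use the parametrization $x(\vartheta)$ from Lemma 2, and write $q=x(\vartheta_q)$. For $\vartheta\in(0,\pi]$ bounded away from zero,

$$\varphi_k(x(\vartheta))\,x'(\vartheta)=k^{-s}\operatorname{Im}\{\Lambda_k(\vartheta)e^{ik\vartheta}\}+O(R^{-2k}),$$

where

$$\Lambda_k(\vartheta)=\frac{Re^{i\vartheta}\,Q(J)(J-j_k)\,x'(\vartheta)}{2(x(\vartheta)-1)^{5/2}\sinh(\ln R+i\vartheta)} .$$

On such a range, the functions $\Lambda_k$ have uniformly bounded second derivatives and vanish at $\pi$. They converge, at rate $O(1/k)$, to a function $\Lambda$ with no zeros in $(0,\pi)$. Two integrations by parts give

$$\int_q^M\varphi_k\,dx=k^{-s-1}\Big[\operatorname{Re}\{\Lambda(\vartheta_q)e^{ik\vartheta_q}\}+O(1/k)\Big].$$

The angle $\vartheta_q$ is bounded away from $0$ and $\pi$. Hence the real part is bounded away from zero for at least one of any two consecutive indices. Finally, $\int_a^M\varphi_k$ is exponentially small by (c). This proves (e). ∎
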